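\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\blacksquare$\par\vspace{1ex}}

\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ddt}{\tfrac{\mathsf{d}}{\mathsf{d}t}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

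\title{Short Proofs for Hierarchical and Energy-based Control of Multi-machine Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the hierarchical design of Arghir and D\"orfler for balanced networks of synchronous machines with losses in every element. Their main theorem says that a locally Lipschitz feedback makes a synchronous target set globally asymptotically stable if it does so at the reference rotor current, globally asymptotically stabilizes that current, and keeps every solution bounded. First, we prove this theorem in full by adding two waiting times. The proof uses only compactness and continuity of the flow, and invokes no reduction theorem. Second, under their damping condition, we analyze their explicit controller through one dissipation inequality valid on the whole state space. It shows that all solutions are bounded and converge to the target set, and that the set of steady states minimizing the network potential is stable. Finally, we show that the one further property claimed for this controller, Lyapunov stability of the entire target set, holds exactly when the potential is constant. When it is not, no locally Lipschitz feedback meets either the hypotheses or the conclusion of the main theorem.
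\end{abstract}

\section{Introduction}

This paper takes up two questions about the power system controller of Arghir and D\"orfler \cite{AD}: why the rotor currents and the rotor angles may be stabilized one after the other, and what the resulting closed loop achieves. In \cite{AD}, the first is answered by the main theorem, Theorem~5.1, and the second by Proposition~5.2. We treat both from first principles and keep their numbering.

The difficulty of the main theorem lies in the result to which \cite{AD} refers it, a reduction theorem of El-Hawwary and Maggiore \cite{EM}. For compact sets this principle goes back to Seibert and Florio \cite{SF}, and hybrid versions appear in \cite{GST,SZ,MSZ}. In \cite{EM,MSZ}, stability and attractivity are the subjects of separate theorems. The short proof in \cite{SZ} rests on an earlier reduction result, \cite[Cor.~19]{GST}. Another route, described in \cite[Rem.~4]{SZ}, combines a converse Lyapunov theorem with the semidefinite Lyapunov theory of \cite{IKO}.

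Our proof derives both properties from one finite-time statement: a solution that spends long enough in a given compact set ends up near the target. It needs no Lyapunov function, no sequence of escaping solutions and no estimate comparing nearby solutions. Its ingredients, uniform attraction of compact sets and continuity of the flow, are classical \cite{BS}. The closest argument in spirit is Sontag's proof of the converging-input converging-state property \cite{So}. What we contribute here is the shorter arrangement.

For the explicit controller, \cite{AD} computes an energy balance in a rotating frame at the reference rotor current, proves boundedness subsystem by subsystem, and then applies the reduction theorem. We keep their shifted energy and their damping condition, and add a weighted square of the rotor current error, as is customary for interconnected systems \cite[Sec.~9.5]{Kh}. This works globally because the terms that are cubic in the errors cancel. The rotating frame, the boundedness argument and the reduction theorem all become unnecessary. A related recent energy analysis \cite{Ji} concerns a different feedback and obtains local orbital stability at constant rotor flux.

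One assertion of \cite[Prop.~5.2]{AD} has to be corrected. The target set contains the steady states at all critical points of a network potential, maxima included. Under the damping condition the controller makes this set globally attractive, but it is Lyapunov stable only if the potential is constant. The reason is a familiar connectedness obstruction \cite{BS,JM}. It applies to every locally Lipschitz feedback, so the main theorem, although true, is vacuous for a nonconstant potential. Our convergence proof covers that case as well.

Sections~\ref{sec:not} and~\ref{sec:mod} fix the notation and the model, and Section~\ref{sec:prob} defines the target set. Section~\ref{sec:ctrl} contains the three results and their proofs. Section~\ref{sec:ex} works out a two-machine counterexample to the stability claim.

\section{Notation}\label{sec:not}

We write $j=\begin{bsmallmatrix}0&-1\\1&0\end{bsmallmatrix}$, $\mathsf e_2=\begin{bsmallmatrix}0\\1\end{bsmallmatrix}$, and $\bj=I\otimes j$ in any even dimension. The vector of ones is $\one$, a list $(\cdot,\cdot)$ of vectors is stacked as a column, and $|\cdot|$ is the Euclidean or induced norm. For $\theta$ in the torus $\mathbb T^n$, let $\mathbf R_\theta=\blkdiag(e^{j\theta_i})$. The open $\epsilon$-neighbourhood of a set $\cA$ is $B_\epsilon(\cA)$.

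Feedbacks are locally Lipschitz functions of the state, as in the reduction theorem quoted in \cite[App.~A]{AD}. The closed-loop solution $\phi_t(x)$ is then continuous in $(t,x)$. The stability notions are those of \cite{AD} and are recalled in the Appendix. We abbreviate \emph{globally asymptotically stable} to GAS.

\section{Modelling}\label{sec:mod}

The model is that of \cite{AD}. It has $n$ machines and $m$ lines, joined by a graph with incidence matrix $E\in\mathbb R^{n\times m}$, and is written in stationary $\alpha\beta$ coordinates. Let $\mathbf E=E\otimes I_2$.

\begin{assumption}\label{as}
The matrices $M,D,L_r,R_r,L_m\in\mathbb R^{n\times n}$ are diagonal and positive definite. Each of $L_s,R_s,C,G\in\mathbb R^{2n\times2n}$ and $L_{\mathsf t},R_{\mathsf t}\in\mathbb R^{2m\times2m}$ has the form $\diag(c_i)\otimes I_2$ with $c_i>0$. Every machine satisfies $L_{s_i}L_{r_i}>L_{m_i}^2$.
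\end{assumption}

This is the standing assumption of \cite{AD}, and it is in force throughout.

\subsection{Synchronous machine dynamics}

The angles $\theta$, velocities $\omega$, rotor fluxes $\lambda_r$ and stator fluxes $\lambda_s$ obey
\begin{align*}
\dot\theta&=\omega, & M\dot\omega&=-D\omega-\tau_e+u_m,\\
\dot\lambda_r&=-R_ri_r+u_r, & \dot\lambda_s&=-R_si_s+v,
\end{align*}
with inputs $u_m,u_r\in\mathbb R^n$ and bus voltages $v\in\mathbb R^{2n}$. Put
\[
F=F(\theta)=\mathbf R_\theta(L_m\otimes\mathsf e_2),\qquad I_r=\diag(i_r),
\]
so that $\dot F=\bj F\diag(\omega)$. The rotor and stator currents $i_r\in\mathbb R^n$, $i_s\in\mathbb R^{2n}$ and the electrical torque are given by
\begin{gather*}
\lambda_s=L_si_s-\bj Fi_r,\qquad \lambda_r=L_ri_r+F^\top\bj i_s,\\
\tau_e=-I_rF^\top i_s .
\end{gather*}

\subsection{Transmission network dynamics}

The bus voltages and the line currents $i_{\mathsf t}\in\mathbb R^{2m}$ satisfy
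\[
C\dot v=-Gv-\mathbf Ei_{\mathsf t}-i_s,\qquad
L_{\mathsf t}\ddt i_{\mathsf t}=-R_{\mathsf t}i_{\mathsf t}+\mathbf E^\top v .
\]

\subsection{Combined system}

Let $z=(i_s,v,i_{\mathsf t})$, $Q=\blkdiag(L_s,C,L_{\mathsf t})$, and
\[
A=\begin{bmatrix}R_s&-I&0\\ I&G&\mathbf E\\ 0&-\mathbf E^\top&R_{\mathsf t}\end{bmatrix},\qquad
P=\begin{bmatrix}-I\\0\\0\end{bmatrix}.
\]
The symmetric part of $A$ is $K=\blkdiag(R_s,G,R_{\mathsf t})\succ0$. With $\xi_r=\ddt(F^\top\bj i_s)$, the model reads
\begin{subequations}\label{sys}
\begin{align}
\dot\theta&=\omega,\\
M\dot\omega&=-D\omega-(PFI_r)^\top z+u_m,\label{sys-w}\\
L_r\ddt i_r&=-R_ri_r-\xi_r+u_r,\label{sys-r}\\
Q\dot z&=-Az+PFI_r\,\omega-P\bj F\ddt i_r.\label{sys-z}
\end{align}
\end{subequations}
Its state is
\[
x=(\theta,\omega,i_r,z)\in\cX=\mathbb T^n\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{4n+2m}.
\]
By Assumption~\ref{as}, this is a global smooth change of the momentum, flux and charge coordinates of \cite{AD}. All arguments below hold with distances measured in either set of coordinates.

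\section{Problem Formulation}\label{sec:prob}

Fix references $\omega_0>0$ and $i_r^*\in\mathbb R^n_{>0}$, and let $I_r^*=\diag(i_r^*)$.

\subsection{The steady-state behaviour}

The matrix $A+\omega_0\bj Q$ is invertible, since its symmetric part is $K$. The network flow map $\hat z=(\hat i_s,\hat v,\hat i_{\mathsf t})$ and the network potential of \cite{AD} are
\begin{gather}
\hat z(\theta)=\omega_0\Pi Fi_r^*,\qquad \Pi=(A+\omega_0\bj Q)^{-1}P,\label{zhat}\\
\cS(\theta)=\tfrac12\hat z^\top\blkdiag(L_s,-C,L_{\mathsf t})\,\hat z.\nonumber
\end{gather}
The matrices $A$, $Q$, $K$, $P$, and hence $\Pi$, commute with $\bj$. Along any curve with $\dot\theta=\omega$ we therefore have
\begin{equation}\label{zhatdot}
\ddt\hat z=\omega_0\bj\Pi FI_r^*\omega .
\end{equation}
For $\omega=\one$ the right side is $\bj\hat z$. Since $\blkdiag(L_s,-C,L_{\mathsf t})\bj$ is skew-symmetric, it follows that
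\begin{equation}\label{sym}
\one^\top\nabla\cS=0 .
\end{equation}

\subsection{Control specifications}

Consider the nested sets
\begin{align*}
\cR&=\{x\in\cX: i_r=i_r^*\},\\
\Gamma&=\{x\in\cR:\omega=\omega_0\one,\ z=\hat z(\theta)\},\\
\cO&=\{x\in\Gamma:\nabla\cS(\theta)=0\},\\
\cO_{\min}&=\{x\in\Gamma:\cS(\theta)=\min\cS\}.
\end{align*}
The set $\cR$ is closed and connected. The other three are compact, because $\Gamma$ is a continuous graph over $\mathbb T^n$.

\section{Control Design}\label{sec:ctrl}

The control problem posed in \cite{AD} is the following.

\begin{problem}\textbf{(Multi-machine synchronization problem, \textit{MMSP}).}
Find a feedback for \eqref{sys} under which $\cO$ is GAS.
\end{problem}

\subsection{The hierarchical control strategy}

\begin{definition}\textbf{(Multi-machine synchronizing feedback, \textit{MMSF}).}
A feedback is of class \textit{MMSF} if, in closed loop, (i) $\cR$ is GAS, and (ii) $\cO$ is GAS relative to $\cR$.
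\end{definition}

In \cite{AD} such a feedback is also written as a steady-state input plus a state-dependent correction. Every feedback can be written in that way, so we omit the decomposition.

\begin{theorem}\textbf{(Solvability of \textit{MMSP} \cite[Thm.~5.1]{AD}).}\label{thm}
If a locally Lipschitz feedback is of class \textit{MMSF} and every closed-loop solution is bounded, then it solves the \textit{MMSP}.
\end{theorem}

\begin{pfof}{Theorem \ref{thm}}
Solutions exist for all $t\ge0$ because they are bounded. The closed sets $\cR$ and $\cO$ are positively invariant, by the stability in (i) and (ii). Let $\cC\subset\cX$ be compact and let $\epsilon>0$.

\textbf{Step 1:} (One waiting time) Let $(\cA,\cY)$ be either $(\cO,\cR)$ or $(\cR,\cX)$. We claim that
\[
\phi_T(\cC\cap\cY)\subset B_\epsilon(\cA)\quad\text{for some }T\ge0 .
\]
By stability, there is an open $\cN\supset\cA$ such that a solution in $\cY$ which enters $\cN$ stays in $B_\epsilon(\cA)$ from then on. Every solution in $\cY$ is bounded and approaches $\cA$, so it has a cluster point in $\cA$ and does enter $\cN$. The open sets $\phi_t^{-1}(\cN)$, $t\ge0$, thus cover the compact set $\cC\cap\cY$. Take $T$ at least as large as every time in a finite subcover.

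\textbf{Step 2:} (Adding two waiting times) Step 1 gives $T_2$ such that the open set $U=\phi_{T_2}^{-1}(B_\epsilon(\cO))$ contains $\cC\cap\cR$. The compact set $\cC\setminus U$ misses the closed set $\cR$, so $\cC\cap B_\eta(\cR)\subset U$ for some $\eta>0$. Step 1, with $\eta$ in place of $\epsilon$, gives $T_1$ such that $\phi_{T_1}(\cC)\subset B_\eta(\cR)$. A solution that lies in $\cC$ at times $0$ and $T_1$ therefore lies in $U$ at time $T_1$. With $T=T_1+T_2$, we obtain
\begin{equation}\label{wait}
\phi_{[0,T]}(x)\subset\cC\quad\Longrightarrow\quad\phi_T(x)\in B_\epsilon(\cO).
\end{equation}

\textbf{Step 3:} (Two choices of $\cC$) For attractivity, let $\cC$ be the closure of a forward orbit. Applying \eqref{wait} at each point of the orbit shows that the solution is in $B_\epsilon(\cO)$ for all $t\ge T$.

For stability, let $\cC$ be the closure of $B_\epsilon(\cO)$. The set of $x$ with $\phi_{[0,T]}(x)\subset B_\epsilon(\cO)$ is open and contains $\cO$. If the solution from such an $x$ had a first exit time $t$ from $B_\epsilon(\cO)$, then $t>T$, and \eqref{wait} applied to $\phi_{t-T}(x)$ would give $\phi_t(x)\in B_\epsilon(\cO)$. Hence it never exits.
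\end{pfof}

\subsection{The energy-based controller}

The controller of \cite{AD} is
\begin{subequations}\label{ctrl}
\begin{align}
u_r&=R_ri_r^*+\xi_r,\label{ctrl-r}\\
u_m&=D\omega_0\one-I_r^*F^\top\hat i_s(\theta)-\nabla\cS(\theta).\label{ctrl-m}
\end{align}
\end{subequations}
Although $\xi_r$ contains a derivative, this is a smooth state feedback. Indeed, \eqref{ctrl-r} and \eqref{sys-r} determine $\ddt i_r$ as a function of the state, and \eqref{sys-z} then determines $\dot z$ and hence $\xi_r$.

\begin{proposition}\textbf{(Global convergence).}\label{prop}
Assume the damping condition of \cite{AD},
\begin{equation}\label{damp}
D\succ\tfrac14\omega_0^2\,I_r^*F^\top\Pi^\top Q^2K^{-1}\Pi FI_r^*\quad\forall\theta\in\mathbb T^n .
\end{equation}
Then every solution of \eqref{sys}, \eqref{ctrl} is bounded and converges to $\cO$, the set $\cR$ is GAS, and $\cO_{\min}$ is stable. If $\cS$ is constant, then \eqref{ctrl} is of class \textit{MMSF} and solves the \textit{MMSP}.
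\end{proposition}

\begin{pfof}{Proposition \ref{prop}}

\textbf{Step 1:} (Error dynamics) Put $\tilde\omega=\omega-\omega_0\one$, $\tilde i_r=i_r-i_r^*$, $\tilde z=z-\hat z(\theta)$ and $W=\omega_0\bj Q\Pi FI_r^*$. By \eqref{zhatdot} and \eqref{zhat},
\[
Q\ddt\hat z=\omega_0\bj Q\hat z+W\tilde\omega=-A\hat z+\omega_0PFi_r^*+W\tilde\omega .
\]
Subtract this from \eqref{sys-z} and insert \eqref{ctrl}, noting that $\hat i_s=-P^\top\hat z$. On all of $\cX$ we get
\begin{subequations}\label{err}
\begin{align}
L_r\ddt\tilde i_r&=-R_r\tilde i_r,\label{err-r}\\
M\dot{\tilde\omega}&=-D\tilde\omega-(PFI_r)^\top\tilde z-\nabla\cS+\Delta_1\tilde i_r,\label{err-w}\\
Q\dot{\tilde z}&=-A\tilde z+PFI_r\tilde\omega-W\tilde\omega+\Delta_2\tilde i_r,\label{err-z}
\end{align}
\end{subequations}
where
\[
\Delta_1=\diag(F^\top\hat i_s),\qquad \Delta_2=P(\omega_0F+\bj FL_r^{-1}R_r).
\]
These two matrices depend on $\theta$ alone, so $\Delta=\begin{bsmallmatrix}\Delta_1\\ \Delta_2\end{bsmallmatrix}$ satisfies $|\Delta|\le b$ for a constant $b$.

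\textbf{Step 2:} (Dissipation inequality) Let $e=(\tilde\omega,\tilde z)$ and
\begin{align*}
q&=\tilde\omega^\top D\tilde\omega+\tilde z^\top W\tilde\omega+\tilde z^\top K\tilde z\\
&=\tilde\omega^\top\big(D-\tfrac14W^\top K^{-1}W\big)\tilde\omega
+\big|K^{\frac12}\tilde z+\tfrac12K^{-\frac12}W\tilde\omega\big|^2 .
\end{align*}
The right side of \eqref{damp} equals $\frac14W^\top K^{-1}W$. Thus $q$ is positive definite in $e$ for each $\theta$, and compactness of $\mathbb T^n$ gives $q\ge a|e|^2$ with a constant $a>0$. Set $\kappa=1+b^2/(2a)$ and
\begin{align*}
V={}&\tfrac12\tilde\omega^\top M\tilde\omega+\tfrac12\tilde z^\top Q\tilde z+\cS(\theta)-\min\cS\\
&+\tfrac\kappa2\,\tilde i_r^\top R_r^{-1}L_r\tilde i_r .
\end{align*}
In $\dot V$, the two terms containing $PFI_r$ cancel, whatever the value of $i_r$. The two terms containing $\nabla\cS$ also cancel, since $\dot\cS=\tilde\omega^\top\nabla\cS$ by \eqref{sym}. Using $b|e||\tilde i_r|\le\frac a2|e|^2+\frac{b^2}{2a}|\tilde i_r|^2$, we are left with
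\begin{equation}\label{diss}
\dot V=-q+e^\top\Delta\tilde i_r-\kappa|\tilde i_r|^2\le-\tfrac a2|e|^2-|\tilde i_r|^2 .
\end{equation}

\textbf{Step 3:} (Consequences) The sublevel sets of $V$ are compact and positively invariant, so solutions are bounded. These sets shrink to $V^{-1}(0)=\cO_{\min}$, which is therefore stable. By \eqref{diss} and LaSalle's principle (see the Appendix), each solution converges to an invariant subset of $\Gamma$. On such a subset $\tilde\omega$, $\tilde z$ and $\tilde i_r$ vanish identically, and \eqref{err-w} gives $\nabla\cS=0$. Hence the solution converges to $\cO$.

The distance to $\cR$ is at most a constant times $|\tilde i_r|$, which decreases to zero by \eqref{err-r}. Thus $\cR$ is GAS. Finally, if $\cS$ is constant, then $\cO=\cO_{\min}$ is stable as well as globally attractive. It is then GAS, and in particular GAS relative to $\cR$.
\end{pfof}

\subsection{Stability of the whole target set}

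In \cite[Prop.~5.2]{AD}, the last conclusion of Proposition~\ref{prop} is asserted without requiring $\cS$ to be constant. That stronger assertion is false, and a change of controller cannot restore it.

\begin{proposition}\textbf{(Obstruction).}\label{obs}
If $\cS$ is not constant, then no locally Lipschitz feedback solves the \textit{MMSP}, and none is of class \textit{MMSF}.
\end{proposition}

\begin{pfof}{Proposition \ref{obs}}
Otherwise $\cO$ is GAS relative to a connected, positively invariant set $\cY$, namely $\cX$ or $\cR$. By Sard's theorem, some $c$ with $\min\cS<c<\max\cS$ is not a critical value of $\cS$. The conditions $\cS<c$ and $\cS>c$ then split $\cO$ into disjoint compact sets $\cO_-$ and $\cO_+$. Neither is empty, since minimizers and maximizers are critical points.

Choose $\epsilon>0$ so that $B_\epsilon(\cO_-)$ and $B_\epsilon(\cO_+)$ are disjoint, and let $\cN\supset\cO$ be the open set that stability provides for this $\epsilon$. Every solution in $\cY$ enters $\cN$. From then on it stays in $B_\epsilon(\cO)$, and hence in just one of the two sets $B_\epsilon(\cO_\pm)$. The sets
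\[
\cY_\pm=\{x\in\cY:\phi_t(x)\in\cN\cap B_\epsilon(\cO_\pm)\text{ for some }t\ge0\}
\]
therefore partition $\cY$. They are open in $\cY$ and contain $\cO_\pm$, which contradicts connectedness.
\end{pfof}

Under \eqref{damp}, the controller \eqref{ctrl} thus always makes $\cO$ globally attractive, and makes it stable if and only if $\cS$ is constant.

\begin{remark}\textbf{(Attractivity and reduction).}
The gap in \cite{AD} is at the end of Step 2 of the proof of Proposition~5.2, where convergence within $\cR$ is taken to imply asymptotic stability within $\cR$. Relative attractivity alone is not enough for a reduction theorem \cite[Ex.~IV.6]{MSZ}. For nonconstant $\cS$, that argument therefore does not establish convergence from initial states outside $\cR$. Inequality \eqref{diss} does.
\end{remark}

\section{Numerical Example}\label{sec:ex}

Take two machines joined by one line. Let $L_{r_i}=2$, and set every other parameter, together with $\omega_0$ and $i_{r_i}^*$, equal to $1$. Then $Q=K=I$ and $F^\top F=I$. Since $A+\bj$ has symmetric part $I$, we have $|\Pi|\le1$, so \eqref{damp} holds.

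Identify $\mathbb R^2$ with $\mathbb C$ and put $\delta=\theta_1-\theta_2$. Solving \eqref{zhat} gives the following exact values for $k=1,2$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c c c c|}
\hline
$\delta$ & $\hat v_k$ & $\hat i_{s_k}$ & $|\hat i_{\mathsf t}|^2$ & $\cS$\\
\hline
$0$ & $je^{j\theta_k}/(1+2j)$ & $-(1+j)\hat v_k$ & $0$ & $1/5$\\
$\pi$ & $je^{j\theta_k}/(3+2j)$ & $-2\hat v_k$ & $2/13$ & $4/13$\\
\hline
\end{tabular}
\end{center}
The common and differential modes contribute separately to $\cS$, so that
\[
\cS=\tfrac15\cos^2\tfrac\delta2+\tfrac4{13}\sin^2\tfrac\delta2=\tfrac1{130}(33-7\cos\delta).
\]
Hence $\cO$ consists of two circles, $\delta=0$ and $\delta=\pi$.

Start on $\Gamma$ with $\delta$ slightly below $\pi$, as close to $\cO$ as desired. There $V$ is smaller than on the circle $\delta=\pi$, and it cannot increase, so the solution converges to the circle $\delta=0$. On the way it passes through $\cos\delta=0$, where its distance from $\cO$ is bounded below by a fixed positive number. Thus all hypotheses of \cite[Prop.~5.2]{AD} hold, yet $\cO$ is not stable.

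\section{Conclusions}

The main theorem of \cite{AD} follows from the single implication \eqref{wait}, which yields attractivity for one choice of compact set and stability for another. Under the original damping condition, the single inequality \eqref{diss} shows that the energy-based controller gives bounded solutions, global convergence to $\cO$ and stability of $\cO_{\min}$. Stability of all of $\cO$ holds precisely when the network potential is constant. For other networks, global attractivity of $\cO$ together with stability of $\cO_{\min}$ is an attainable replacement for the \textit{MMSP}.

\appendix[Elements of Stability Theory]

\begin{definition}\textbf{(Set stability).}
Let $\cA\subset\cY\subset\cX$ be closed sets, with $\cY$ positively invariant. Relative to $\cY$, the set $\cA$ is
\begin{itemize}
\item \emph{stable} if for each $\epsilon>0$ there is an open $\cN\supset\cA$ with $\phi_t(\cN\cap\cY)\subset B_\epsilon(\cA)$ for all $t\ge0$;
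\item \emph{globally attractive} if every solution starting in $\cY$ exists for all $t\ge0$ and its distance to $\cA$ tends to zero;
\item \emph{GAS} if it has both properties.
\end{itemize}
The words ``relative to $\cY$'' are omitted when $\cY=\cX$.
\end{definition}

Two classical results are used, neither of them in the proof of Theorem~\ref{thm}.

\emph{LaSalle's principle} \cite[Thm.~4.4]{Kh}. Consider a locally Lipschitz system and a continuously differentiable $V$ with $\dot V\le0$ on a compact, positively invariant set. Every solution starting in that set converges to the largest invariant subset of it on which $\dot V=0$.

\emph{Sard's theorem} \cite{Sa}. The critical values of a smooth function $\mathbb T^n\to\mathbb R$ form a set of Lebesgue measure zero.

\end{document}
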